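\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Lifetime and certainty of graded bump attractors in spiking networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks with a continuum of bump amplitudes can store a cue in the position of a bump and its certainty in the amplitude. We determine what the network's own spikes do to this code at long times. We consider rotation and reflection symmetric networks of Poisson neurons with an unsaturated rectified linear firing rate and finitely many synaptic modes. We assume that the rate equations carry every state either to rest or to a stable cone of bumps, and that noise gives the amplitude a positive drift. The fate of the memory then depends on one number $\delta>0$. If $\delta<2$, the lifetime and spike count of a bump have power law tails with exponents $1-\delta/2$ and $1/2-\delta/4$, and we find their exact asymptotics. If $\delta=2$ the tails are logarithmic, and if $\delta>2$ a large bump lives forever with positive probability. For an even bump on a ring, in the limit of large initial amplitude, we find the law of the recall error given the amplitude. Accuracy increases with amplitude, and the memory fades as a power of the delay. With one spiking population, $\delta$ has a closed form in terms of the bump profile and synaptic time scales. The two networks of Carroll, Josi\'c and Kilpatrick, without saturation, have $\delta=1$ and $\delta=1-16\tau/\pi^2$, the latter for inhibitory time constants $\tau<\pi/(\pi+4)$. The cosine network on the $d$-sphere has $\delta=d$, so its activity dies out almost surely exactly when $d\le2$.
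\end{abstract}

\section{Introduction}

During spatial working memory tasks, neurons tuned to a cue keep firing after the cue is gone \citep{funahashi89}. Recurrent network models describe this activity as a bump whose position is the remembered location \citep{compte00}. Firing rates also fall as the location of a target becomes less certain \citep{basso97}. This suggests that the height of a bump carries information too.

\citet{carroll14} built neural fields that store both quantities. With a piecewise linear firing rate and balanced synapses, their bumps are neutrally stable in position and in amplitude. Using additive noise, they showed that tall bumps wander less, and that the stored amplitude itself drifts. They left the stochastic theory of their excitatory-inhibitory network open. They also pointed out that their tuning places the network at a critical point. Later studies replaced the continuum of amplitudes by robust discrete levels \citep{cihak24}, or used the amplitude for approximate Bayesian filtering \citep{kutschireiter23}. These models raise two questions about a network whose noise comes from its own spikes. How long does a graded bump last? What does its amplitude say about the error in its position?

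The theory of wandering bumps does not answer them. \citet{burak12} computed the diffusion caused by Poisson spiking along an attractor, and \citet{agathe23} proved convergence to Brownian motion for a ring of Hawkes processes with a stable amplitude. A neutral amplitude can instead grow without bound, or fall to where single spikes matter. The usual theory of critical activity does not answer them either. Linear Hawkes networks are branching processes, and their scaling limits near criticality are well studied \citep{jaisson15,gao26}. Branching gives the tail exponents $1$ for durations and $1/2$ for sizes, the benchmark for neuronal avalanches \citep{beggs03}. Other exponents are known in the physics literature for externally driven systems \citep{disanto17} and at special points of the Wilson-Cowan model \citep{piuvezam23}. A bump, however, is shaped by inhibition and rectification, so it has no branching structure.

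We answer both questions for symmetric Poisson networks with an unsaturated rectified linear rate and finitely many synaptic modes, under the stability hypotheses of section \ref{model}. The mechanism is that diffusion of the position pushes the amplitude upward. We measure this push by a dimension $\delta$, which we assume is positive. Theorem \ref{life} gives the asymptotics of the lifetime and spike count from any fixed initial state, with a transition to permanent activity at $\delta=2$. Theorem \ref{cert} gives the law of the recall error conditional on the amplitude, for large even bumps on a ring. Theorem \ref{formula} computes $\delta$ when one population spikes. We then check the hypotheses for a class of single population networks, and for the excitatory-inhibitory network of \citet{carroll14} with $\tau<\pi/(\pi+4)$. In their single population network the tail exponents are $1/2$ and $1/4$, half the branching values.

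Several ideas in the proofs are borrowed. Drift induced by noise along a manifold of equilibria goes back to \citet{katzenberger91}. Power functions as Lyapunov functions, and their correction to harmonic functions, come from the theory of one-dimensional chains with small drift \citep{lamperti60,denisov13}. Bessel limits for multidimensional walks with zero drift were obtained by \citet{georgiou19}. Here the drift off the cone of bumps is as large as the state, and the noise is not small near rest. We need to control all of these regimes together to obtain tails from a fixed initial state.

\section{Spiking bump attractor networks}\label{model}

Neurons are labeled by points $y$ of a set $\Sigma$, which consists of one copy of the sphere $\mathbb S^d$ for each spiking population. The ring is the case $d=1$. The synaptic state $X$ lies in a finite-dimensional Euclidean space, and the input to neuron $y$ is $u(y)=Q(y)\cdot X$. The dynamics are:
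\begin{itemize}
\item spikes occur in $dy$ at rate $u(y)_+\,dy$, where $u_+=\max(u,0)$;
\item a spike at $y$ adds $J(y)$ to $X$;
\item between spikes $\dot X=-\Lambda X$, where the eigenvalues of $\Lambda$ have positive real part.
\end{itemize}
The group $O(d+1)$ acts orthogonally on states and commutes with $\Lambda$. The maps $Q$ and $J$ are smooth and equivariant. The matrix $\Lambda$ can describe several synaptic time scales, as well as linear populations that do not spike. We measure $X$ in units of single spikes, so a large network corresponds to a large initial state.

The associated neural field is
\begin{equation}\label{field}
\dot X=F(X):=-\Lambda X+\int_\Sigma J(y)\,(Q(y)\cdot X)_+\,dy .
\end{equation}
The map $F$ is Lipschitz and positively homogeneous of degree one. We assume that the network is tuned to a graded attractor.
\begin{itemize}
\item[(H1)] There is an equilibrium $X^*\ne0$, and zero is a regular value of its profile $U=Q\cdot X^*$. Let $\M=\{A\,OX^*:A>0,\ O\in O(d+1)\}$ be the cone of bumps. The eigenvalue $0$ of $DF(X^*)$ has algebraic multiplicity $\dim\M$, and all other eigenvalues have negative real part.
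\item[(H2)] Every solution of Eq.~(\ref{field}) converges to $0$ or to a point of $\M$.
\end{itemize}
Results about position will also need
\begin{itemize}
\item[(H3)] $d=1$, and $X^*$ is fixed by the reflection $y\mapsto-y$ but by no nontrivial rotation.
\end{itemize}

Write $\varphi_t$ for the flow of $F$, and $\varrho(X)\le|X|$ for the distance from $X$ to $\M$. Under (H1), $F$ is smooth near $\M$. We use the stable foliation theorem for a normally attracting manifold of equilibria \citep{fenichel77,fenichel79}. Together with homogeneity and symmetry, it gives a cone $\N=\{\varrho(X)<\varrho_0|X|\}$ on which the limit $\Pi X=\lim_{t\to\infty}\varphi_tX\in\M$ is smooth and
\begin{equation}\label{fen}
|\varphi_tX-\Pi X|\le C\e^{-ct}\varrho(X).
\end{equation}
If the solution from $X$ tends to $A\,OX^*$, we call $\Phi(X)=A$ the \emph{amplitude} of $X$. Under (H3) the limit is $\Phi(X)$ times $X^*$ rotated by an angle $\Theta(X)$, the \emph{position}. Both functions are constant along the flow. We set them to zero if the solution tends to rest.

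Let $r=U_+$ and $\bar r=\int r$. The effects of one spike on amplitude and position are $\ell(y)=\nabla\Phi(X^*)\cdot J(y)$ and $\theta(y)=\nabla\Theta(X^*)\cdot J(y)$. With $\Hs$ the Hessian of $\Phi$ at $X^*$, define
\begin{equation}\label{coef}
b=\frac12\int r\,\Hs[J,J],\qquad \sigma^2=\int r\ell^2,\qquad D=\int r\theta^2,\qquad
\delta=\frac{4b}{\sigma^2},\qquad \nu=1-\frac\delta2 .
\end{equation}
Here $\sigma^2$ and $D$ are positive. Indeed, the two gradients are nonzero left null vectors of $DF(X^*)$, and a left null vector orthogonal to $J(y)$ on $\{U>0\}$ would annihilate $\Lambda$.

Let $T$ be the time of the last spike, with $T=0$ if there is none and $T=\infty$ if there are infinitely many. Let $S$ be the total number of spikes.

\begin{theorem}[Lifetime]\label{life}
Assume (H1), (H2) and $\delta>0$. There is a function $H\ge0$ such that, for every initial state $x$, the following hold as $t,s\to\infty$.
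\begin{itemize}
\item[(i)] If $\delta<2$, then
\[
t^{\nu}\,\Pp_x(T>t)\to\frac{H(x)}{\Gamma(1+\nu)}\Big(\frac2{\sigma^2}\Big)^{\nu},\qquad
s^{\nu/2}\,\Pp_x(S>s)\to\frac{H(x)}{\Gamma(1+\nu/2)}\Big(\frac{\bar r}{2\sigma^2}\Big)^{\nu/2}.
\]
\item[(ii)] If $\delta=2$, then $\Pp_x(T>t)\log t\to H(x)$ and $\Pp_x(S>s)\log s\to2H(x)$.
\item[(iii)] If $\delta>2$, then $\Pp_x(T=\infty)=H(x)$.
\end{itemize}
There are $\ve_1,R_1>0$ such that $H>0$ on $\{\varrho(x)\le\ve_1|x|,\ |x|\ge R_1\}$. Moreover $H(x)>0$ whenever the network started at $x$ lies in this set at some fixed time with positive probability.
\end{theorem}

Large bumps are described by the diffusion
\begin{equation}\label{sde}
dA_t=b\,dt+\sigma\sqrt{A_t}\,dW_t,\qquad d\Delta_t=\sqrt{D/A_t}\,dW_t',\qquad\Delta_0=0,
\end{equation}
where $W$ and $W'$ are independent Brownian motions. We stop it at the time $T_0\le\infty$ when $A$ hits zero. The process $4A/\sigma^2$ is a squared Bessel process of dimension $\delta$.

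\begin{theorem}[Certainty]\label{cert}
Assume (H1)--(H3) and $\delta>0$. Let the initial states satisfy $x_R/R\to A_0X^*$ as $R\to\infty$, with $A_0>0$. For each $t>0$ and each bounded continuous $\chi$ on $[0,\infty)\times\mathbb S^1$,
\begin{equation}\label{conv}
\E_{x_R}\big[\chi\big(\Phi(X_{Rt})/R,\Theta(X_{Rt})\big);\,T>Rt\big]\to\E\big[\chi(A_t,\Delta_t);\,T_0>t\big].
\end{equation}
For integers $k\ge1$, put $\mu_k=\sqrt{\nu^2+4k^2D/\sigma^2}$ and $\eta_k=(\mu_k+\nu)/2$. In the limit process, the error $\Delta_t$ of a surviving bump is symmetric given $A_t$, and
\begin{equation}\label{post}
\E[\cos k\Delta_t\mid A_t,\ T_0>t]=\frac{I_{\mu_k}(\kappa)}{I_{|\nu|}(\kappa)},\qquad\kappa=\frac{4\sqrt{A_0A_t}}{\sigma^2t},
\end{equation}
where $I_\mu$ is the modified Bessel function. This ratio increases strictly from $0$ to $1$ with $\kappa$. Finally, as $t\to\infty$,
\begin{equation}\label{forget}
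\E[\cos k\Delta_t;\,T_0>t]\sim\frac{\Gamma(1+\eta_k-\nu)}{\Gamma(1+\mu_k)}\Big(\frac{2A_0}{\sigma^2t}\Big)^{\eta_k}.
\end{equation}
\end{theorem}

To compute $\delta$ for one spiking population on the ring, we use the kernels
\[
w(x-y)=Q(x)\cdot\Lambda^{-1}J(y),\qquad \tilde w(x-y)=Q(x)\cdot\Lambda^{-2}J(y).
\]
They are the time integral and the first moment in time of the input caused by a spike. Both are even, by symmetry. The effective time constants of amplitude and position are
\[
\tau_A=\frac{\int r\,(\tilde w*r)}{\int r^2},\qquad\tau_\Delta=\frac{\int r'\,(\tilde w*r')}{\int r'^2}.
\]

\begin{theorem}[The dimension]\label{formula}
Assume (H1), (H3), and that there is one spiking population. Then $\tau_A$ and $\tau_\Delta$ are nonzero, and
\begin{equation}\label{delta}
\delta=2\,\frac{\tau_A}{\tau_\Delta}\,\frac{\int r\,r'^2}{\int r'^2}\,\frac{\int r^2}{\int r^3},\qquad
\sigma^2=\frac{\int r^3}{(\tau_A\int r^2)^2},\qquad D=\frac{\int r\,r'^2}{(\tau_\Delta\int r'^2)^2}.
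\end{equation}
\end{theorem}

\section{Diffusion and extinction of bumps}\label{proofs}

In this section we prove Theorems \ref{life} and \ref{cert}, assuming (H1), (H2) and $\delta>0$. In particular $\nu<1$. The constants $c,C>0$ may change from line to line. Fix a function $a(X)\asymp|X|$ that is homogeneous of degree one, smooth away from $0$, and equal to $\Phi$ on $\N$. We shrink $\varrho_0$ if necessary.

\subsection{Stability of the Cone of Bumps}

Spikes typically keep a state of size $|X|$ at distance $|X|^{1/2}$ from $\M$. To detect larger deviations we use
\[
\gamma(X)=\varrho(X)/|X|^{2/3},\qquad\gamma(0)=0.
\]

\begin{lemma}\label{contract}
There is $t_0>0$ such that $\varrho(\varphi_{t_0}X)\le\varrho(X)/4$ and $\gamma(\varphi_{t_0}X)\le\gamma(X)/4$ for all $X$.
\end{lemma}

\begin{proof}
On $\N$ this follows from Eq.~(\ref{fen}), which also gives $|\varphi_tX|\asymp|X|$ there.

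By (H2) and compactness, there is $t_1$ such that the solution from any unit vector, at some time before $t_1$, lies in $\N$ or has norm below $1/2$. Iterating with homogeneity, we get $|\varphi_tX|\le C\e^{-ct}|X|$ until the solution enters $\N$. After that time Eq.~(\ref{fen}) applies. Hence $\varrho(\varphi_tX)\le C\e^{-ct}|X|$ for all $X$ and $t$.

Outside $\N$ we have $\varrho(X)\ge\varrho_0|X|$ and $\gamma(X)\ge\varrho_0|X|^{1/3}$. Since $\gamma\le\varrho^{1/3}$ everywhere, both claims hold for large $t_0$.
\end{proof}

\subsection{Stochastic Motion over One Step}

We study the chain $Y_n=X_{nt_0}$, with transition operator $P$. The noise in step $n$ is
\[
\xi_n=\sup_{t\le t_0}|X_{nt_0+t}-\varphi_tY_n|.
\]
Since $F$ is Lipschitz and vanishes on $\M$, Lemma \ref{contract} gives
\begin{equation}\label{step}
\varrho(Y_{n+1})\le\varrho(Y_n)/4+\xi_n,\qquad|Y_{n+1}-Y_n|\le C\varrho(Y_n)+\xi_n .
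\end{equation}

Let $N_t$ count the spikes up to time $t$. Both $|X_t|$ and the spike rate are at most $C(|x|+N_t)$, so $N_t$ is dominated by a linear birth process. Thus, for every $p\ge1$,
\begin{equation}\label{mom}
\E_xN_{t_0}^p+\E_x\sup_{t\le t_0}|X_t|^p\le C_p(|x|+|x|^p).
\end{equation}
The martingale $X_t-x-\int_0^tF(X_s)\,ds$ has quadratic variation at most $CN_t$. The Burkholder-Davis-Gundy and Gronwall inequalities then give
\begin{equation}\label{noise}
\E_x\xi_0^p\le C_p|x|^{p/2}\qquad(|x|\ge1).
\end{equation}

\begin{lemma}\label{dynkin}
Let $\vartheta$ have polynomial growth. Suppose that on $\N\cap\{|X|\ge1/2\}$ it is smooth, satisfies $\nabla\vartheta\cdot F=0$, and has $|D^j\vartheta|\le C|X|^{q-j}$ for $j=1,2,3$. Put
\[
\mathcal A\vartheta(X)=\frac12\int(Q\cdot X)_+\,D^2\vartheta(X)[J,J]\,dy.
\]
If $|x|\ge1$ and $\varrho(x)/|x|$ is small enough, then
\[
(P-1)\vartheta(x)=t_0\,\mathcal A\vartheta(\Pi x)+O\big(|x|^{q-2}(\varrho(x)+|x|^{1/2})\big).
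\]
\end{lemma}

\begin{proof}
We may assume that $|x|$ is large. Stop the process when $|X_t-\varphi_tx|$ exceeds a small multiple of $|x|$. By Eqs.~(\ref{mom}) and (\ref{noise}), stopping changes the expectations below by less than any power of $1/|x|$.

The stopped process stays in $\N$ and has size of order $|x|$. By Taylor's formula, the generator applied to $\vartheta$ is $\nabla\vartheta\cdot F+\mathcal A\vartheta+O(|x|^{q-2})$, and the first term vanishes. In this region $\mathcal A\vartheta$ has Lipschitz constant $O(|x|^{q-2})$, and $|X_t-\Pi x|\le C\varrho(x)+\xi_0$. The claim follows from Dynkin's formula and Eq.~(\ref{noise}).
\end{proof}

For $\vartheta=\chi(\Phi,\Theta)$, homogeneity and Eq.~(\ref{coef}) give, at a bump of amplitude $A$,
\begin{equation}\label{gen}
\mathcal A\vartheta=b\,\chi_A+\frac{\sigma^2A}{2}\chi_{AA}+\frac{D}{2A}\chi_{\Theta\Theta}.
\end{equation}
The drift of $\Theta$ and the mixed derivative are absent because $\Phi$ is even and $\Theta$ is odd under reflection. Without (H3) we use only functions of $\Phi$.

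For $q\le1$ and $m\ge12$, define
\[
\psi_q(a)=\int_0^a(1+s)^{q-1}\,ds,\qquad g=\gamma^m,
\]
and write $\psi_q(x)$ for $\psi_q(a(x))$. Note that $0\le\psi_q(a)\le a$.

\begin{lemma}\label{drift}
For $|x|\ge1$,
\begin{align}
(P-1)\psi_q(x)&=\tfrac12t_0\sigma^2(q-\nu)\,a(x)^{q-1}+O\big(|x|^{q-5/4}+g(x)\big),\label{d1}\\
(P-1)g(x)&\le-\tfrac12g(x)+C|x|^{-m/6}.\label{d2}
\end{align}
For $|x|\le1$, the functions $\psi_q$, $g$, $P\psi_q$ and $Pg$ are all $O(|x|)$.
\end{lemma}

\begin{proof}
If $\varrho(x)\le|x|^{3/4}$ and $|x|$ is large, Eq.~(\ref{d1}) follows from Lemma \ref{dynkin}, Eq.~(\ref{gen}) and the identity $b+\sigma^2(q-1)/2=\sigma^2(q-\nu)/2$. If $\varrho(x)>|x|^{3/4}$, then $g(x)\ge|x|$, while the left side and the main term are $O(|x|)$. For bounded $|x|$ the estimate is immediate from Eq.~(\ref{mom}).

For all $Z\ne0$ and $Z'$ we have $\gamma(Z+Z')\le\gamma(Z)+C|Z'||Z|^{-2/3}$. This follows from the gradient bound on $\gamma$ when $|Z'|\le|Z|/2$, and from $\gamma(X)\le|X|^{1/3}$ otherwise. Also $|\varphi_{t_0}x|\ge c|x|$, because $F$ is Lipschitz. Lemma \ref{contract} and Eq.~(\ref{noise}) therefore bound the $L^m$ norm of $\gamma(Y_1)$ by $\gamma(x)/4+C|x|^{-1/6}$. This gives Eq.~(\ref{d2}).

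The last claim follows from Eq.~(\ref{mom}) and $g\le|x|^{m/3}$.
\end{proof}

\subsection{Reaching Large Amplitudes}

Set $q_0=\nu-1/4$, and fix $m\ge\max(12,\,6(5/4-q_0))$. Define
\[
\omega(x)=g(x)+\min(|x|,|x|^{q_0-1}),\qquad\B(x)=1+\psi_{q_0}(x)+g(x).
\]

\begin{lemma}\label{green}
We have $\E_x\sum_n\omega(Y_n)\le C\B(x)$. Almost surely, $T<\infty$ if and only if $(Y_n)$ is bounded, and in that case $Y_n\to0$.
\end{lemma}

\begin{proof}
Fix $L$. In the absence of spikes the state decays exponentially. So from any state with $|x|\le L$, there is never another spike with probability at least $\e^{-CL}$. Split the path into rounds, each running from a visit of $Y_n$ to this ball until the next spike. The number of rounds is dominated by a geometric variable, and each round adds at most $CL$ to $\sum|Y_n|$. This proves the second assertion, and also
\begin{equation}\label{ball}
\sup_x\E_x\sum_n|Y_n|\,1_{\{|Y_n|\le L\}}<\infty .
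\end{equation}
Now let $V=\psi_{q_0}+Kg\ge0$. Since $q_0<\nu$, Lemma \ref{drift} shows, for large $K$ and then large $L$, that
\[
(P-1)V\le-c\,\omega+C|x|\,1_{\{|x|\le L\}}.
\]
Sum this along the chain and use Eq.~(\ref{ball}).
\end{proof}

Lemma \ref{drift} gives $|(P-1)\psi_\nu|\le C\omega$. Hence the series
\begin{equation}\label{h}
h(x)=\psi_\nu(x)+\sum_{n\ge0}\E_x[(P-1)\psi_\nu(Y_n)]
\end{equation}
converges absolutely, and $|h-\psi_\nu|\le C\B$.

Let $n_R$ be the first $n$ with $a(Y_n)\ge R$. Let $T_R=\min(T,t_0n_R)$, and let $S_R$ be the number of spikes up to time $t_0n_R$.

\begin{lemma}\label{reach}
For fixed $x$, as $R\to\infty$,
\begin{equation}\label{hit}
\psi_\nu(R)\,\Pp_x(n_R<\infty)\to h(x).
\end{equation}
Outside an event of probability smaller than any power of $1/R$, if $n_R<\infty$ then $a(Y_{n_R})=R+O(R^{3/4})$ and $\varrho(Y_{n_R})=O(R^{3/4})$. Uniformly over large $R$ and $a(x)<R$,
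\begin{align}
\psi_\nu(R)\,\Pp_x(n_R<\infty)&\le\psi_\nu(x)+C\B(x),\label{hitub}\\
\E_xT_R+R^{-1}\E_xS_R&\le C\big(R\,\Pp_x(n_R<\infty)+\B(x)\big).\label{occ}
\end{align}
\end{lemma}

\begin{proof}
On $\{n_R=\infty\}$ the chain is bounded, so it tends to zero. Optional stopping gives
\begin{equation}\label{os}
\E_x[\psi_\nu(Y_{n_R});\,n_R<\infty]=\psi_\nu(x)+\E_x\sum_{n<n_R}(P-1)\psi_\nu(Y_n).
\end{equation}
This implies Eq.~(\ref{hitub}). The right side tends to $h(x)$ by dominated convergence.

Call step $n$ \emph{irregular} if $|Y_n|<1$, or $\varrho(Y_n)>|Y_n|^{3/4}$, or $\xi_n>|Y_n|^{3/4}$. For $p\ge1$, consider the conditional mean of $|Y_{n+1}|^p1_{\{n\text{ irregular}\}}$ given $Y_n$. In the first case it is $O(|Y_n|)$. In the second it is $O(|Y_n|^p)=O(\gamma(Y_n)^{12p})$, with $\gamma(Y_n)\ge1$. Otherwise it is smaller than any power of $1/|Y_n|$, by Eqs.~(\ref{mom}) and (\ref{noise}). Applying Lemma \ref{green} with $m$ increased to at least $12p$, we find
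\begin{equation}\label{irr}
\E_x\sum_{n\text{ irregular}}|Y_{n+1}|^p<\infty .
\end{equation}
For $p=1$ no increase is needed, and the sum is at most $C\B(x)$.

Since $p$ is arbitrary, the contribution to $\E_x[a(Y_{n_R});n_R<\infty]$ of paths whose last step is irregular is smaller than any power of $1/R$. If the last step is regular, Eq.~(\ref{step}) gives the stated bounds on $a(Y_{n_R})$ and $\varrho(Y_{n_R})$. Equation (\ref{hit}) now follows from Eq.~(\ref{os}).

Next use Lemma \ref{drift} with $q=1$. The main term is $t_0b>0$, so
\[
(P-1)a\ge c\min(1,|x|)-C\omega(x)\quad\text{for all }x.
\]
A regular last step does not overshoot $2R$. Optional stopping, Lemma \ref{green} and Eq.~(\ref{irr}) with $p=1$ therefore give
\[
\E_x\sum_{n<n_R}\min(1,|Y_n|)\le C\big(R\,\Pp_x(n_R<\infty)+\B(x)\big).
\]
Given $Y_n$, the probability of any later spike is at most $C\min(1,|Y_n|)$. For $n<n_R$, the mean number of spikes in step $n$ is at most $C|Y_n|\le CR\min(1,|Y_n|)$. These two bounds give Eq.~(\ref{occ}).
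\end{proof}

\subsection{Diffusion of Large Bumps}

\begin{lemma}\label{limit}
Suppose that $x_R/R\to A_0X^*$ with $A_0>0$. Then
\[
(T/R,\;S/R^2)\to\Big(T_0,\;\bar r\int_0^{T_0}A_t\,dt\Big)
\]
in law, where both limits are infinite if $\delta\ge2$. Under (H3), Eq.~(\ref{conv}) holds as well.
\end{lemma}

\begin{proof}
Fix a small $\ve>0$, and let $n^\ve$ be the first step at which $a(Y_n)\notin(\ve R,R/\ve)$. Fix also $K<\infty$. By Eq.~(\ref{noise}) and a union bound, with probability tending to one we have $\xi_n\le R^{3/5}$ for all $n<\min(n^\ve,KR)$. On this event Eq.~(\ref{step}) gives
\begin{equation}\label{tube}
\varrho(Y_n)\le4^{-n}\varrho(x_R)+2R^{3/5}=o(R),\qquad n\le\min(n^\ve,KR).
\end{equation}

Apply Lemma \ref{dynkin} with $q=0$ to $\vartheta=\chi(\Phi/R,\Theta)$, where $\chi$ is smooth with compact support in $A>0$. The bounds on $\vartheta$ are uniform in $R$. By Eq.~(\ref{gen}), $R\,t_0^{-1}(P-1)\vartheta$ converges to the generator of Eq.~(\ref{sde}) applied to $\chi$, uniformly on the states in Eq.~(\ref{tube}). The rescaled increments tend to zero uniformly.

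The limiting amplitude has smooth nondegenerate coefficients on $[\ve,1/\ve]$. Its stopped martingale problem is well posed, and its exit time is almost surely a continuous function of the path. The convergence theorem for martingale problems \citep[Chapters 4 and 7]{ethier86} shows that the rescaled amplitude and position converge up to the exit time, jointly with that time. Within a step the state moves by $o(R)$, so the same holds in continuous time.

The number of spikes in a step has conditional mean $t_0\bar r\,a(Y_n)+o(R)$ and conditional variance $O(R^2)$. So the spike count divided by $R^2$ converges jointly to $\bar r\int A_t\,dt$. With probability tending to one, there is another spike after step $n^\ve$.

If $\delta\ge2$, the limit never hits zero, and we finish by letting $\ve\to0$. Suppose that $\delta<2$. Then the exit is at the lower end, with a probability that tends to one as $\ve\to0$. It occurs after at least $\log R$ steps, so by Eq.~(\ref{tube}) the exit state $x'$ has $g(x')\le1$. Hence $\B(x')=o(R^\nu)$. With $R'=\sqrt\ve R$, Eqs.~(\ref{hitub}) and (\ref{occ}) give
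\[
\Pp_{x'}(n_{R'}<\infty)\le C\ve^{\nu/2}+o(1),\qquad
\E_{x'}T_{R'}+\E_{x'}S_{R'}/R'\le CR'+o(R).
\]
So the remaining time and spike count are negligible on the scales $R$ and $R^2$, as $R\to\infty$ and then $\ve\to0$. This proves the first claim. Equation (\ref{conv}) follows, because $T_0$ has no finite atoms and $A$ stays in a compact subset of $(0,\infty)$ on $[0,t]$ when $T_0>t$.
\end{proof}

\subsection{Lifetime of a Bump}

\begin{proof}[Proof of Theorem \ref{life}]
Set $H=|\nu|h$ if $\nu\ne0$, and $H=h$ if $\nu=0$. By Eq.~(\ref{hit}), $H\ge0$.

(i) A Bessel process of index $-\mu<0$ started at $z$ hits zero at a time distributed as $z^2/(2G_\mu)$, where $G_\mu$ is a gamma variable of shape $\mu$ \citep{going03}. The process $2\sqrt A/\sigma$ has index $-\nu$. In the clock $\int A\,dt$, the process $A/\sigma$ is a Bessel process of index $-\nu/2$. For $A_0=1$ this gives
\[
T_0\overset{\rm law}=\frac{2}{\sigma^2G_\nu},\qquad\int_0^{T_0}A_t\,dt\overset{\rm law}=\frac1{2\sigma^2G_{\nu/2}}.
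\]
Recall also that $\Pp(G_\mu<z)\sim z^\mu/\Gamma(1+\mu)$ as $z\to0$.

Take $R=\ve t$, and let $T'$ be the lifetime that remains after step $n_R$. By Lemma \ref{reach}, apart from a negligible event, $Y_{n_R}/R$ is uniformly close to the orbit of $X^*$. Lemma \ref{limit} holds uniformly over such states, by compactness and symmetry. So for fixed $\lambda>0$, the Markov property gives
\[
t^\nu\,\Pp_x(n_R<\infty,\ T'>\lambda t)\to H(x)\,\ve^{-\nu}\,\Pp(T_0>\lambda/\ve).
\]
For $0<\lambda<1$ we have
\[
\Pp_x(n_R<\infty,\,T'>t)\le\Pp_x(T>t)\le\Pp_x(n_R<\infty,\,T'>\lambda t)+\Pp_x\big(T_R>(1-\lambda)t\big).
\]
By Eq.~(\ref{occ}) and Markov's inequality, the last term is at most
\[
C_x\,(\ve^{1-\nu}t^{-\nu}+t^{-1})/(1-\lambda).
\]
Let $t\to\infty$, then $\ve\to0$, and then $\lambda\to1$. Since $\nu<1$, this gives the tail of $T$.

For $S$ we repeat the argument with $R=\ve\sqrt s$. The error term is now
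\[
\Pp_x\big(S_R>(1-\lambda)s\big)\le C_x\,(\ve^{2-\nu}s^{-\nu/2}+s^{-1/2})/(1-\lambda),
\]
which is again negligible.

(ii) Take $R=\ve t$ as before. Now $\Pp_x(n_R<\infty)\log t\to H(x)$. By Lemma \ref{limit}, from the regular states at step $n_R$ we have $T'>t$ with probability tending to one. Equation (\ref{occ}) gives $\Pp_x(T_R>t)\le C_x(\ve/\log t+1/t)$. Letting $\ve\to0$ gives the claim for $T$. The choice $R=\ve\sqrt s$ gives the claim for $S$.

(iii) By Lemma \ref{green}, $\Pp_x(T=\infty)=\lim_R\Pp_x(n_R<\infty)$. This equals $H(x)$, since $\psi_\nu(\infty)=1/|\nu|$.

It remains to prove positivity. First consider a large state $x'$ with $\varrho(x')\le C|x'|^{3/5}$, so that $g(x')\to0$ as $|x'|\to\infty$. If $\nu\ge0$, then $\B(x')=o(\psi_\nu(x'))$, and Eq.~(\ref{h}) gives $h(x')>0$. If $\nu<0$, choose $q\in(\nu,0)$. By Lemma \ref{drift}, for large $K$ the function
\[
\psi_q(\infty)-\psi_q+Kg=(1+a)^q/|q|+Kg
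\]
is a positive supermartingale along the chain until the chain enters some fixed ball. It is bounded below on that ball and tends to zero at $x'$. So with positive probability the chain never enters the ball, and then $T=\infty$.

Now let $x$ be large, with $\varrho(x)\le\ve_1|x|$ and $\ve_1$ small. Consider the first $\lceil\log|x|\rceil$ steps. As long as $\xi_n\le|x|^{3/5}$, Eq.~(\ref{step}) keeps $|Y_n-x|\le|x|/2$. By Eq.~(\ref{noise}), this bound on the noise holds for all these steps with probability tending to one. The last state is then of the type $x'$ just considered.

Finally, the Markov property and Fatou's lemma, applied to (i)--(iii), give $H(x)\ge\E_xH(X_s)$ for every $s$. Both positivity statements follow.
\end{proof}

\subsection{Amplitude as Certainty}

\begin{proof}[Proof of Theorem \ref{cert}]
Equation (\ref{conv}) was proved in Lemma \ref{limit}. Put $Z=4A/\sigma^2$. Given the path of $A$, the angle $\Delta_t$ is a centered Gaussian variable, and
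\[
\E[\cos k\Delta_t\mid A]=\exp\Big(-\frac{\mu_k^2-\nu^2}2\int_0^t\frac{ds}{Z_s}\Big).
\]
We use the absolute continuity formula for Bessel processes \citep{yor80,going03}. It states that, for $\mu\ge|\nu|$, the law of $Z_t$ on $\{T_0>t\}$ weighted by $\exp(-\frac12(\mu^2-\nu^2)\int_0^tds/Z_s)$ has density
\begin{equation}\label{yor}
\frac1{2t}\Big(\frac z{Z_0}\Big)^{-\nu/2}\e^{-(Z_0+z)/2t}\,I_\mu\Big(\frac{\sqrt{Z_0z}}t\Big).
\end{equation}
The ratio of the cases $\mu=\mu_k$ and $\mu=|\nu|$ is Eq.~(\ref{post}). Bessel's equation gives
\[
\kappa\,(I_{\mu_k}'I_{|\nu|}-I_{\mu_k}I_{|\nu|}')(\kappa)=(\mu_k^2-\nu^2)\int_0^\kappa I_{\mu_k}(s)I_{|\nu|}(s)\frac{ds}s>0,
\]
so the ratio is increasing. Its limits $0$ and $1$ follow from the standard asymptotics of $I_\mu$.

For Eq.~(\ref{forget}), integrate Eq.~(\ref{yor}) term by term in the power series of $I_{\mu_k}$. With $\zeta=Z_0/2t$ the result is
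\[
\zeta^{\eta_k}\e^{-\zeta}\sum_{j\ge0}\frac{\Gamma(1+j+\eta_k-\nu)}{j!\,\Gamma(1+j+\mu_k)}\,\zeta^j .
\]
The term $j=0$ dominates as $t\to\infty$.
\end{proof}

\section{Graded bumps in a single spiking population}\label{single}

\subsection{Calculating the Drift of the Amplitude}

The drift $b$ involves second derivatives of $\Phi$, which usually depend on all the stable modes. We show that they do not here. The reason is that a spike at the edge of the bump has no first order effect on its amplitude.

\begin{proof}[Proof of Theorem \ref{formula}]
Let $\Omega$ generate rotations, so that $J'=\Omega J$. Write
\[
L=DF(X^*)=-\Lambda+\int_{U>0}JQ^{\mathsf T}dy.
\]
Its kernel is spanned by $X^*=\Lambda^{-1}\int Jr$ and $\Omega X^*=-\Lambda^{-1}\int Jr'$.

The functions $f=U$ and $f=U'$ both satisfy $f=w*(1_{U>0}f)$. Define
\[
\lambda_f^{\mathsf T}=\int_{U>0}f\,Q^{\mathsf T}\Lambda^{-1}dy.
\]
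Since $w$ is even, $\lambda_f\cdot J(y)=f(y)$, and therefore $\lambda_f^{\mathsf T}L=0$. Thus $\lambda_U$ and $\lambda_{U'}$ span the left kernel of $L$. By parity, $\lambda_U\cdot\Omega X^*=\lambda_{U'}\cdot X^*=0$. The other two pairings are
\[
\lambda_U\cdot X^*=\tau_A\int r^2,\qquad\lambda_{U'}\cdot\Omega X^*=-\tau_\Delta\int r'^2 .
\]
They are nonzero, because the eigenvalue $0$ is semisimple by (H1). The gradients of $\Phi$ and $\Theta$ are the left null vectors dual to $X^*$ and $\Omega X^*$. Hence
\begin{equation}\label{resp}
\ell=\frac{U}{\tau_A\int r^2},\qquad\theta=-\frac{U'}{\tau_\Delta\int r'^2}.
\end{equation}
This gives $\sigma^2$ and $D$.

Differentiating $\nabla\Phi\cdot F=0$ twice at $X^*$, we find for all vectors $Z,Z'$ that
\[
\Hs[LZ,Z']+\Hs[Z,LZ']=-\sum_{y:\,U(y)=0}\ell(y)\frac{(Q(y)\cdot Z)(Q(y)\cdot Z')}{|U'(y)|}.
\]
The right side vanishes by Eq.~(\ref{resp}). So $\Hs[\e^{tL}Z,\e^{tL}Z']$ does not depend on $t$. Letting $t\to\infty$, we may replace $J$ inside $\Hs$ by its projection $\ell X^*+\theta\,\Omega X^*$ onto the kernel of $L$.

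Homogeneity gives $\Hs[X^*,\cdot]=0$. Differentiating the identity $\nabla\Phi(X)\cdot\Omega X=0$ in the direction $J$ gives $\Hs[J,\Omega X^*]=-\ell'$. Therefore
\[
\Hs[J,J]=\theta\,\Hs[J,\Omega X^*]=-\theta\ell',\qquad
b=\frac{\int r\,r'^2}{2\tau_A\tau_\Delta\int r^2\int r'^2},
\]
which proves Eq.~(\ref{delta}).
\end{proof}

\subsection{Networks with One Time Constant}

Consider the classical ring model
\begin{equation}\label{amari}
\partial_tu=-u+w*u_+,
\end{equation}
where $w$ is an even trigonometric polynomial. The state is $u$ itself, a trigonometric polynomial of degree at most that of $w$. A spike at $y$ adds $w(\cdot-y)$ to $u$. Suppose that the gain is critical, in the sense that
\begin{equation}\label{crit}
\max\Big\{\int f\,(w*f):\ f\ge0,\ \int f^2=1\Big\}=1 .
\end{equation}

\begin{corollary}\label{onepop}
Assume Eq.~(\ref{crit}). Suppose that the nonzero equilibria of Eq.~(\ref{amari}) are the positive multiples of the translates of one even function $U$, with least period $2\pi$ and only simple zeros. Suppose also that $U$ and $U'$ span the solutions of $f=w*(1_{U>0}f)$. Then (H1)--(H3) hold, and
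\[
\delta=2\,\frac{\int r\,r'^2\int r^2}{\int r'^2\int r^3}>0.
\]
In particular, the tail exponents of $T$ and $S$ are never the branching values $1$ and $1/2$.
\end{corollary}

\begin{proof}
Hypothesis (H3) is assumed. The quadratic form $\int f^2-\int f(w*f)$ is nonnegative on $f\ge0$ and vanishes at $f=r$. Perturbing $r$ inside $\{U>0\}$ shows that the self-adjoint operator $1_{U>0}\,w*1_{U>0}$ is at most the identity. It has the same nonzero eigenvalues as $f\mapsto w*(1_{U>0}f)$, with the same algebraic multiplicities. This proves (H1).

For (H2) we use the energy $\mathcal E(u)=\frac12\int u_+^2-\frac12\int u_+(w*u_+)\ge0$. It satisfies $\dot{\mathcal E}=-\int_{u>0}(\partial_tu)^2$, so it converges along every solution. Suppose that $u(t)$ does not tend to zero. Then there are times $t_n\to\infty$ with $\|u(t_n)\|\ge c$ and $\|u(t)\|\le C\|u(t_n)\|$ for $t\le t_n$. If $u$ is unbounded, we take record times.

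A subsequence of $u(t_n+\cdot)/\|u(t_n)\|$ converges to a bounded solution $\hat u$ on $(-\infty,0]$. It has $\|\hat u(0)\|=1$ and constant energy. Hence $\hat u_+$ is constant in time, and $\hat u$ solves $\partial_t\hat u=-\hat u+\text{const}$. Since $\hat u$ is bounded backward in time, it is an equilibrium and so lies in $\M$. Thus $u(t_n)\in\N$ for some $n$, which proves (H2).

Finally $\Lambda$ is the identity, so $\tilde w=w$ and $\tau_A=\tau_\Delta=1$.
\end{proof}

The hypotheses are easy to meet. Suppose that Eq.~(\ref{crit}) holds, and that convolution with $w$ has norm less than one on the harmonics other than the first. Then these harmonics are determined by the first one through a contraction in $L^2$, both in the equilibrium equation and in its linearization. A maximizer in Eq.~(\ref{crit}) supplies an equilibrium. So only the simplicity of the zeros of $U$ remains to be checked.

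The network of \citet{carroll14} has $w=(2/\pi)\cos$ and $r=\cos_+$. Here
\begin{equation}\label{cosints}
\int r^2=\int r'^2=\frac\pi2,\qquad\int r^3=\frac43,\qquad\int r\,r'^2=\frac23 .
\end{equation}
Therefore $\delta=1$, $\nu=1/2$, $\mu_1=3/2$ and $\eta_1=1$. Equation (\ref{post}) becomes
\[
\E[\cos\Delta_t\mid A_t,\ T_0>t]=\coth\kappa-\frac1\kappa,\qquad\kappa=\frac{3\pi^2\sqrt{A_0A_t}}{4t}.
\]

\subsection{Cues of Higher Dimension}

The same construction stores a direction on $\mathbb S^d$. Take $X\in\mathbb R^{d+1}$, $\Lambda$ the identity, $Q(y)=y$ and $J(y)=c_dy$, where $c_d\int(y_1)_+^2\,dy=1$.

\begin{corollary}\label{sphere}
This network satisfies (H1) and (H2), with $\delta=d$ and $H(x)>0$ for all $x\ne0$. Its activity dies out almost surely if $d\le2$. If $d\ge3$, it lasts forever with positive probability from every nonzero state.
\end{corollary}

\begin{proof}
Here $F\equiv0$, so (H1) and (H2) hold with $\Phi(X)=|X|$. Equation (\ref{coef}) gives
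\[
\delta=2d\,\frac{\int(y_1)_+y_2^2\,dy}{\int(y_1)_+^3\,dy}.
\]
Both integrands are homogeneous of degree three, so we may replace the uniform measure by a standard Gaussian. The ratio is then $1/2$. From any $x\ne0$, a quick burst of spikes near $x/|x|$ has positive probability and makes $|X|$ as large as we like. So $H(x)>0$.
\end{proof}

\section{Controlling the lifetime through excitatory-inhibitory balance}\label{ei}

We now give the uniform part of the feedback its own time scale:
\begin{equation}\label{einet}
\partial_tu=-u+\Big(w_0+\frac2\pi\cos\Big)*u_+-v,\qquad\tau\dot v=-v+w_0\int u_+ .
\end{equation}
The state consists of $u=u_0+A\cos(x-\Delta)$ and the scalar $v$. A spike at $y$ adds $w_0+(2/\pi)\cos(\cdot-y)$ to $u$, and adds $w_0/\tau$ to $v$.

The balanced two population network of \citet{carroll14}, without saturation, is the case $w_0=2/\pi$. There $v$ is the total input from their linear inhibitory population. The case $w_0=0$ is their single population network. When $w_0<0$, uniform inhibition is canceled by a slower uniform excitation, as in the derivative feedback networks of \citet{lim14}.

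\begin{corollary}\label{twopop}
Let $w_0\le2/\pi$ and $0<\tau<\pi/(\pi+4)$. Then (H1)--(H3) hold with $U=\cos$, and
\begin{equation}\label{deltaei}
\delta=1-\frac{8\tau w_0}\pi>0,\qquad D=\frac8{3\pi^2},\qquad\sigma^2=\frac{2D}{\delta^2}.
\end{equation}
If $w_0\ge0$, then $H>0$ at the state produced by one spike in the resting network.
\end{corollary}

\subsection{Stability of Bump Solutions}

The state $u=\cos$, $v=2w_0$ is an equilibrium and satisfies (H3). Put $\alpha=1/\tau>1+4/\pi$. While $A>0$, the angle $\Delta$ is constant along solutions. We use the variables
\[
p=\frac{u_0}A,\qquad z=\frac{\tau v-u_0}A,
\]
and the functions
\[
M(p)=\int(p+\cos x)_+\,dx,\qquad G(p)=\frac2\pi\int(p+\cos x)_+\cos x\,dx-1 .
\]
For $|p|\le1$ we have $M'=\pi+2\arcsin p$ and $G=(2/\pi)(\arcsin p+p\sqrt{1-p^2})$. Both $M'$ and $G$ are constant for $p\ge1$ and for $p\le-1$.

Since $\frac d{dt}(\tau v-u_0)=u_0$, Eq.~(\ref{einet}) becomes
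\[
\dot A=AG(p),\qquad\dot z=p-zG(p),\qquad\dot p=n(p)-\alpha z,
\]
where $n(p)=-(1+\alpha)p+w_0M(p)-pG(p)$. Eliminating $z$ gives the Li\'enard equation
\begin{equation}\label{lienard}
\ddot p+\beta(p)\dot p+f(p)=0,\qquad\beta=G-n',\qquad f=\alpha p-Gn .
\end{equation}
Because $w_0\le2/\pi$ and $M'\ge0$,
\[
\beta=1+\alpha-w_0M'+2G+pG'\ \ge\ \alpha-1+\frac8\pi\,p\sqrt{(1-p^2)_+}\ \ge\ \alpha-1-\frac4\pi>0 .
\]
Also $f(0)=0$ and $f'(0)=\alpha-8w_0/\pi>0$. So $p=0$ is a hyperbolic sink of Eq.~(\ref{lienard}), which proves (H1).

For $p\ge0$ we have $n'=G-\beta\le2-\alpha<0$, so $n(p)\le n(0)\le4/\pi$. As $0\le G\le4p/\pi$ there, we get $f(p)\ge(\alpha-16/\pi^2)p$. For $p\le-1$ we have $f=0$ and $\beta=\alpha-1$.

The energy $\dot p^2/2+\int_0^pf$ does not increase. It bounds $|\dot p|$, and it bounds $p$ from above. In the region $p\le-1$ the motion is pure damping, so $p$ is also bounded below. By LaSalle's principle, $\dot p\to0$ and $p$ approaches a connected set of zeros of $f$. The zero $p=0$ is isolated, and there is no positive zero. If $p\to0$, then $z\to2\tau w_0$, so the solution enters $\N$ and converges to a bump. Otherwise $\limsup p<0$, and $A$ decays exponentially. Since $p$ and $z$ are bounded, the whole state then tends to zero.

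It remains to treat the invariant set $A=0$, on which
\[
\ddot u_0+\big(1+\alpha-2\pi w_01_{u_0>0}\big)\dot u_0+\alpha u_0=0 .
\]
For $u_0>0$ the damping is at least $\alpha-3>-2\sqrt\alpha$. The characteristic roots are thus nonreal or negative, so the solution decays or crosses zero. For $u_0<0$ the roots are $-1$ and $-\alpha$. So a solution that crosses into this region stays there and decays. In all cases $u_0\to0$, and then $v\to0$. This proves (H2).

\subsection{Stochastic Motion of Bumps}

The two kernels are $w=(2/\pi)\cos$ and $\tilde w=(2/\pi)\cos-\tau w_0$. Since $\int r=2$ and $\int r'=0$, we get $\tau_A=1-8\tau w_0/\pi$ and $\tau_\Delta=1$. Theorem \ref{formula} and Eq.~(\ref{cosints}) now give Eq.~(\ref{deltaei}).

To finish the proof of Corollary \ref{twopop}, let $w_0\ge0$ and start from one spike at $y=0$. A finite spike pattern has a neighborhood of positive probability if each of its spikes occurs where the input is positive. We construct such a pattern that ends near a large bump.

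Consider the response of the linear synaptic dynamics to spikes of density $K\cos y$ on the arc $|y|\le\pi/2-\ve$, during $[0,t_1]$. Its first harmonic is a positive multiple of $K(1-\e^{-t})\cos x$. Its uniform part is a nonnegative multiple of $K(\e^{-t}-\e^{-\alpha t})$. So the response is positive on the arc for $t>0$. For small $\ve$ and large $t_1$, the final state is as close as we like to $KX^*$, relative to $K$.

Precede this drive by a quick burst of about $\ve'K$ spikes near $y=0$. Each of them raises the input there, so the burst is admissible. It makes the input on the arc at least $c\ve'K$ for a short time that does not depend on $\ve'$. After that time the response to the drive dominates, provided $\ve'$ is small. For large $K$ we replace the drive by individual spikes, with an error $o(K)$ in the state. The resulting pattern is admissible and ends in the set where $H>0$. This completes the proof. \hfill$\square$

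\medskip
For the network of \citet{carroll14} we have $\delta=1-16\tau/\pi^2$. The range $\tau<\pi/(\pi+4)$ includes the value $\tau=0.4$ used in their simulations of wandering bumps. The activity set off by one spike satisfies
\[
\Pp(T>t)\sim C\,t^{-\frac12-\frac{8\tau}{\pi^2}},\qquad\Pp(S>s)\sim C'\,s^{-\frac14-\frac{4\tau}{\pi^2}},
\]
with $C,C'>0$. Slow inhibition leaves the coefficient $D$ of positional diffusion unchanged, but it amplifies the fluctuations of the amplitude. The forgetting exponent in Eq.~(\ref{forget}) is $\eta_1=(\nu+\sqrt{\nu^2+2\delta^2})/2$. Its smallest value is $8/9$, attained at $\tau=5\pi^2/144\approx0.34$. In the opposite regime $w_0<-\pi/(8\tau)$ we have $\delta>2$, and large bumps on the ring survive forever with positive probability.

\section{Discussion}

We have shown how a graded bump fares under its own spiking noise, in the networks of section \ref{model} with $\delta>0$. Noise does not act neutrally on the neutral amplitude. The cone of bumps is curved, so the diffusion of position feeds the amplitude, much as immigration feeds a branching process. The strength $\delta$ of this effect sets the tails of the lifetime and spike count, and decides whether extinction is certain. Equation (\ref{delta}) ties it to the tuning curve and to two time constants. The critical point found by \citet{carroll14} thus has exponents different from those of a branching process.

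Theorem \ref{cert} supports their reading of amplitude as certainty, and makes it quantitative. For large bumps, a trial that ends with a taller bump has a more accurate position, even when the extra height was produced by noise. The right measure of certainty is not the amplitude alone, but $\sqrt{A_0A_t}/t$. A downstream circuit therefore needs the strength of the cue and the length of the delay to calibrate its confidence. Averaged over trials, the memory fades as a power of the delay. A bump of fixed amplitude, whose position is a Brownian motion on the ring, forgets exponentially.

The results have several limits. We assumed exact tuning, a continuum of preferred positions, and no saturation. A saturating rate agrees with our model only below its ceiling, and we have not analyzed the resulting cutoff. The forgetting law (\ref{forget}) is proved for the large amplitude limit, whereas Theorem \ref{life} holds from each fixed state. We have not treated $\delta\le0$. Finally, the two population network of \citet{carroll14} is linearly stable up to $\tau=\pi^2/16$, but we verified (H2) only for $\tau<\pi/(\pi+4)$. It is notable that the formula $\delta=1-16\tau/\pi^2$ reaches the branching value $\delta=0$ exactly at their stability boundary.

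\end{document}
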